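# Interval data minmax regret network problems between bottleneck and sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minmax regret spanning trees and paths with interval edge lengths can be found in polynomial time if the cost of a solution is its longest edge, and are NP-hard to find if the cost is its total length. We ask what happens in between, when the cost is the sum of the $k$ longest edges. For every fixed $k$, we give a polynomial $(2-1/k)$-approximation algorithm for any network problem whose minisum version without uncertainty is polynomially solvable. Unless P = NP, this ratio is best possible for paths in general networks, for every fixed $k\ge2$. The spanning tree problem is strongly NP-hard for every fixed $k\ge2$, but has a polynomial-time approximation scheme. If $k$ is part of the input, the path problem has no constant-ratio approximation unless P = NP, even on series-parallel networks.

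*Keywords:* Minmax regret optimization; $k$-sum objective; Spanning tree; Shortest path; Approximation threshold

## 1. Introduction

In an interval data minmax regret problem, each edge length of a network is only known to lie in a given interval. One looks for a solution whose cost exceeds the optimal cost by as little as possible in the worst case. The book [13] describes the model and its motivation.

The complexity of such a problem depends on how edge lengths are combined into a cost. For the *bottleneck* objective, Averbakh [2] showed that the minmax regret version is polynomially solvable whenever the problem without uncertainty is. For the *minisum* objective, Averbakh and Lebedev [3] proved that the spanning tree and shortest path problems are strongly NP-hard (see also [1,20]), and pointed out the contrast with the bottleneck case.

Later work on the minisum case turned to approximation. Kasperski and Zieliński showed that an optimal solution for the midpoint scenario is a 2-approximation [9], and gave a fully polynomial approximation scheme for paths in series-parallel networks [10]. The spanning tree problem has no polynomial-time approximation scheme unless P = NP [14]; the lower bound on its ratio was recently raised to about 1.0025 [12].

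The two objectives contrasted in [3] are the ends of one scale. The *$k$-sum* objective [8,17] charges a solution for its $k$ longest edges. It is the bottleneck objective for $k=1$, and the minisum objective when $k$ is the number of edges. Without uncertainty, it is polynomially solvable whenever the minisum problem is. This raises a question: at which $k$ does minmax regret become hard, and how hard does it become?

Minmax regret with ordered objectives has been studied in single-facility location [16], and ordered averages have been used to aggregate regrets over a list of scenarios [4]. To our knowledge, however, the question above has not been considered, and neither hardness nor an approximation guarantee was known even for $k=2$.

We prove the following.

1. For every fixed $k$, any network problem whose minisum version without uncertainty is polynomially solvable has a polynomial $(2-1/k)$-approximation algorithm for minmax regret with the $k$-sum objective (Theorem 4).
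2. For every fixed $k\ge2$, no smaller ratio is possible for paths in undirected or directed networks, unless P = NP (Theorem 2).
3. For every fixed $k\ge2$, the spanning tree problem is strongly NP-hard, but has a polynomial-time approximation scheme (Theorems 1 and 5).
4. If $k$ is part of the input, no constant ratio is possible for paths unless P = NP, even in series-parallel networks (Theorem 3).

Polynomial solvability is thus lost as soon as the second longest edge is counted. Results 1 and 2 give the exact approximation threshold for paths for each fixed $k$. It equals 1 in the bottleneck case and tends to the ratio 2 of the midpoint algorithm. Result 3 shows that matroid structure, although insufficient for exact solution, removes this threshold.

Result 4 shows that intermediate objectives can be harder to approximate than either end of the scale. In particular, the running time in result 1, which is exponential in $k$, cannot be made polynomial in $k$ unless P = NP. Result 1 does not improve the ratio for the minisum objective itself.

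## 2. Preliminaries

Let $G=(V,E)$ be a network with $m$ edges, and let the set $A$ of feasible solutions be a nonempty family of subsets of $E$. Each edge $e$ has an interval $[c_e^-,c_e^+]$ with nonnegative integer bounds. A *scenario* $s$ assigns to each edge a length $s_e$ from its interval, and $S$ is the set of all scenarios.

We write $(x)_+=\max\{x,0\}$, $[i:j]=\{i,\dots,j\}$ and $c^+(K)=\sum_{e\in K}c_e^+$. Adding an element to a set and deleting one are written $K+e$ and $K-e$.

For $U\subseteq E$, let $\ell_i(U,s)$ be the $i$th largest length in $U$ under $s$, or 0 if $|U|<i$. Define

$$F_s(U)=\sum_{i=1}^k\ell_i(U,s),\qquad F_s^*=\min_{Y\in A}F_s(Y),\qquad Z(U)=\max_{s\in S}\bigl(F_s(U)-F_s^*\bigr).$$

For a feasible solution $X$, the value $Z(X)$ is its worst-case regret.

**Problem ROB($k$).** Minimize $\{Z(X)\mid X\in A\}$.

The optimal value is denoted by $Z^*$. A $\rho$-approximation algorithm returns $X\in A$ with $Z(X)\le\rho Z^*$.

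We have defined $Z$ for all edge sets, and $Z(U)\le Z(U')$ whenever $U\subseteq U'$. Our algorithms use this monotonicity: they construct a set $U$ with small $Z(U)$ that contains an optimal solution, and return any feasible subset of $U$.

We assume that every feasible solution has at least $k$ edges. This can be arranged by adding $k$ new edges with interval $[0,0]$ to all solutions (pendant edges, in the case of trees).

We use the standard identity

$$F_s(U)=\min_{\tau\ge0}\Bigl\{k\tau+\sum_{e\in U}(s_e-\tau)_+\Bigr\},\tag{1}$$

in which the minimum is attained at $\tau=\ell_k(U,s)$. It implies that $F_s^*$ can be computed by solving at most $m$ minisum problems, one for each edge length $\tau$ (cf. [17]).

For $K\subseteq E$, let $s(K)$ be the scenario with upper bounds on $K$ and lower bounds elsewhere. For $|K|=k$, put

$$\varphi(K)=c^+(K)-F^*_{s(K)}.$$

**Lemma 1.** *If $|U|\ge k$, then $Z(U)=\max\{\varphi(K)\mid K\subseteq U,\ |K|=k\}$.*

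**Proof.** For any such $K$ we have $c^+(K)\le F_{s(K)}(U)$, so $\varphi(K)\le Z(U)$.

Conversely, let $s\in S$, let $K$ consist of $k$ longest edges of $U$ under $s$, and put $\Delta=c^+(K)-F_s(U)$. In passing from $s$ to $s(K)$, the lengths in $K$ increase by $\Delta$ in total and no other length increases. Hence $F^*_{s(K)}\le F_s^*+\Delta$, which gives $\varphi(K)\ge F_s(U)-F_s^*$. □

Thus $Z(U)$ is an integer, and it can be computed by solving $O(m^{k+1})$ minisum problems.

## 3. The interval data minmax regret $k$-sum spanning tree problem

Here $G$ is undirected and connected, and $A$ consists of its spanning trees. We call this case **Problem ROB.TREE($k$)**.

**Theorem 1.** *For every fixed $k\ge2$, Problem ROB.TREE($k$) is strongly NP-hard.*

**Corollary.** *Unless P = NP, Problem ROB.TREE($k$) has no fully polynomial approximation scheme for any fixed $k\ge2$.*

All reductions in this paper start from the following problem.

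**Problem P1.** The input is a nonempty Boolean formula in conjunctive normal form, with nonempty clauses, in which each variable occurs exactly once negated and once or twice unnegated.

**Question.** Is the formula satisfiable?

Satisfiability is NP-complete with at most three occurrences per variable [19]. Repeatedly eliminating variables that occur with only one sign, and then complementing variables where necessary, shows that Problem P1 is NP-complete.

Call two occurrences *complementary* if they are of the same variable and have opposite signs. A formula is satisfiable if and only if one occurrence can be chosen in every clause so that no two chosen occurrences are complementary.

**Proof of Theorem 1.** First let $k=2$, and let the variables be $x_1,\dots,x_\nu$. We express Problem P1 as the selection of disjoint segments, a familiar NP-hard problem in interval scheduling (cf. [18]). Assign an open segment $(\alpha_o,\beta_o)$ to each occurrence $o$. The negated occurrence of $x_i$ receives $(2i-2,2i)$. Its first unnegated occurrence receives $(2i-2,2i-1)$, and the second, if any, receives $(2i-1,2i)$. Segments of distinct occurrences intersect exactly when the occurrences are complementary.

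Put $D=4\nu$, so that $\beta_o\le D/2$ and $\alpha_o+\beta_o<D$. The graph $G$ has nodes $u,u',u''$ and a node $y_o$ for each occurrence. Its edges are:

1. the edge $(u,u')$ with interval $[0,0]$, and the edge $(u,u'')$ with interval $[D,D]$;
2. for each $o$, a *literal edge* $e_o=(u,y_o)$ with interval $[0,D+\beta_o]$;
3. for each $o$, a *backup edge* $(u',y_o)$ with interval $[\alpha_o+\beta_o,5D]$;
4. for each clause, a path through the nodes $y_o$ of that clause, whose edges have interval $[D,D]$.

Call a spanning tree *regular* if it has no backup edge. A regular tree contains a literal edge of every clause. Conversely, any choice of one literal edge per clause, together with the edges of types 1 and 4, forms a regular tree.

A regular tree costs at most $3D$ in every scenario. Hence a tree with a backup edge has worst-case regret at least $5D-3D=2D$.

**Statement 1.** *A regular tree $X$ has $Z(X)\le D$ if and only if no two of its literal edges correspond to complementary occurrences.*

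To prove this, let $K\subseteq X$, $|K|=2$. We claim that

$$F^*_{s(K)}=D+\max\{\alpha_o+\beta_o\mid e_o\in K\},$$

where an empty maximum is 0. Every spanning tree contains $(u,u'')$, and if $e_o\in K$, then every edge at $y_o$ has length at least $\alpha_o+\beta_o$ under $s(K)$. This gives the lower bound. It is attained by the tree consisting of the edges of type 1, the literal edges outside $K$, and the backup edges at the remaining nodes $y_o$.

If $K$ has no literal edge, then $\varphi(K)\le2D-D=D$. If it has exactly one, say $e_o$, then $\varphi(K)\le D-\alpha_o\le D$. Finally,

$$\varphi(\{e_o,e_{o'}\})=D+\min\{\beta_{o'}-\alpha_o,\ \beta_o-\alpha_{o'}\},$$

which exceeds $D$ exactly when the two segments intersect. Statement 1 now follows from Lemma 1.

Consequently, $Z^*\le D$ if and only if the formula is satisfiable, and all numbers are polynomially bounded.

For $k>2$, attach $k-2$ pendant edges with interval $[5D,5D]$. The $k$-sum cost of a tree is then its former 2-sum cost plus $5D(k-2)$, so all regrets are unchanged. □

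## 4. The interval data minmax regret $k$-sum path problem

Now $A$ consists of the simple paths between two given nodes of an undirected or directed network. We call this case **Problem ROB.PATH($k$)**.

**Theorem 2.** *Let $k\ge2$ be fixed. Unless P = NP, Problem ROB.PATH($k$) has no polynomial $\rho$-approximation algorithm with $\rho<2-1/k$. This holds for undirected and for directed networks, even if the only intervals are $[0,2]$, $[1,1]$, $[0,4k]$ and $[1,4k]$.*

We need a gap result for colored paths. It is essentially due to Kasperski and Zieliński [11], whose discrete scenarios correspond to our colors. We include a short proof of the form used here. A path is called *rainbow* if no color appears on it twice.

**Lemma 2.** *Let $r\ge1$ be fixed. From an instance of Problem P1 one can construct in polynomial time an edge-colored series-parallel network $N_r$ with terminals $a,b$ such that:*

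- *if the formula is satisfiable, then $N_r$ has a rainbow $a$–$b$ path;*
- *otherwise, every $a$–$b$ path has at least $r$ edges of one color.*

**Proof.** Let $N_1$ be a single colored edge. Suppose that $N_r$ has been constructed. The colors of $N_{r+1}$ are the pairs $(\pi,\gamma)$, where $\pi$ is a pair of complementary occurrences and $\gamma$ is a color of $N_r$.

For each $\pi$, create two pieces. The piece of its negated occurrence is a copy of $N_r$ in which every color $\gamma$ is renamed $(\pi,\gamma)$. The piece of its unnegated occurrence is a path with one edge of each color $(\pi,\gamma)$. Join the pieces of each occurrence in series, the occurrences of each clause in parallel, and the clauses in series. The number of edges grows by a factor of at most twice the number of complementary pairs.

An $a$–$b$ path chooses one occurrence per clause and traverses all pieces of the chosen occurrences. If the formula is satisfiable, we can make this choice so that at most one piece of each $\pi$ is traversed. By induction, each such piece has a rainbow path, and together these give a rainbow $a$–$b$ path.

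If the formula is unsatisfiable, every path traverses both pieces of some $\pi$. It meets some color at least $r$ times in the copy of $N_r$, and once more in the other piece. □

**Proof of Theorem 2.** Take $N_k$ and number its colors $1,\dots,Q$. Replace each edge by a path of $2k+1$ edges. The middle edge keeps the color and has interval $[0,2]$. The $k$ edges on either side of it are called *rigid* and have interval $[1,1]$. The colored edges are now pairwise node-disjoint and are not incident to $a$ or $b$.

Put $v_0=a$ and $v_Q=b$, and add new nodes $v_1,\dots,v_{Q-1}$. For each color $j$, add:

1. new *connecting edges* with interval $[0,4k]$, which join all edges of color $j$, in any order, into a path from $v_{j-1}$ to $v_j$, called *route $j$*;
2. an edge $(v_{j-1},v_j)$ with interval $[1,4k]$, called *bypass $j$*.

In the directed case, orient the subdivided $N_k$ from $a$ to $b$, and let route $j$ and bypass $j$ run from $v_{j-1}$ to $v_j$, respecting the orientation of the colored edges. The argument below applies to both cases.

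**Observation 1.** *An $a$–$b$ path either contains at least $k$ rigid edges, or consists of route $j$ or bypass $j$ for each $j\in[1:Q]$.*

Indeed, the inner nodes of each run of $k$ rigid edges have degree 2, so a path uses all of the run or none of it. The edges that are not rigid form a chain of $Q$ cycles, the $j$th consisting of route $j$ and bypass $j$.

Call an $a$–$b$ path *regular* if it uses only rigid and colored edges. Regular paths correspond to the $a$–$b$ paths of $N_k$.

**Observation 2.** *A regular path costs at most $2k$ in every scenario. Hence any other path has worst-case regret at least $4k-2k=2k$.*

Since $Z$ can be evaluated in polynomial time, the theorem is a consequence of the next statement.

**Statement 2.** *If the formula is satisfiable, then $Z^*\le k$. Otherwise, $Z^*\ge2k-1$.*

Suppose that the formula is satisfiable, and let $X$ be a regular rainbow path. Consider any scenario $s$ and any $a$–$b$ path $Y$. If $Y$ contains $k$ rigid edges, then $F_s(X)-F_s(Y)\le2k-k=k$.

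Otherwise, for each colored edge $e$ of $X$, the path $Y$ contains $e$ or the bypass of its color. In either case this edge of $Y$ has length at least $s_e-1$. Since $X$ is rainbow, different edges of $X$ give different edges of $Y$. Let $K$ consist of $k$ longest edges of $X$ under $s$. The rigid edges have $s_e-1=0$, so

$$F_s(Y)\ge\sum_{e\in K}(s_e-1)=F_s(X)-k.$$

Thus $Z(X)\le k$.

Suppose that the formula is unsatisfiable. Any regular path $X$ contains a set $K$ of $k$ edges of one color $j$. Under $s(K)$, the path $X$ costs $2k$, while the path consisting of bypass $j$ and all routes other than route $j$ costs 1. Hence $Z(X)\ge2k-1$. Observation 2 covers the remaining paths. □

When $k$ may grow, a different construction gives an unbounded gap. Edges shared by all paths determine the minimizing $\tau$ in (1), and the different values of $\tau$ then act as discrete scenarios.

**Theorem 3.** *If $k$ is part of the input, then Problem ROB.PATH($k$) has no polynomial constant-ratio approximation algorithm unless P = NP. This holds for undirected series-parallel networks, and for directed series-parallel networks that are layered (all paths from the origin to any given node have the same number of arcs).*

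**Proof.** Fix an integer $r\ge2$ and take $N_r$, with colors $1,\dots,Q$. Number its nodes $0,\dots,h$ in a topological order from $a$ to $b$. Replace each edge from node $i$ to node $i'$ by a path of $i'-i$ edges, one of which keeps the color. Every $a$–$b$ path now has $h$ edges.

Next, replace each edge by a path of $2Q$ edges of fixed lengths, two for each $j\in[1:Q]$. These two lengths are $j-1$ and $j+1$ if the replaced edge has color $j$, and are both $j$ otherwise.

Put $k=2Qh$ and $L=k(Q+1)+r$. Add a new $a$–$b$ path $W_0$ of $k$ edges, of which $2h$ have interval $[j,L]$ for each $j\in[1:Q]$. Finally, join a new origin $a'$ to $a$ by a path $P$ of $k$ edges with interval $[0,Q]$. The network is series-parallel, and it is layered when oriented from $a'$ to $b$. The feasible solutions are the paths $P\cup W$, where $W$ is an $a$–$b$ path.

For $W\ne W_0$, let $n_j(W)$ be the number of edges of color $j$ on the corresponding path of $N_r$. Put $\psi(\tau)=2h\sum_{j=1}^Q(j-\tau)_+$. The identity

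$$(j-1-\tau)_++(j+1-\tau)_+-2(j-\tau)_+=(1-|\tau-j|)_+$$

gives

$$\sum_{e\in W}(s_e-\tau)_+=\psi(\tau)+\sum_{j=1}^Qn_j(W)\,(1-|\tau-j|)_+.\tag{2}$$

For $W_0$, the left-hand side of (2) is at least $\psi(\tau)$, with equality when its edges are at their lower bounds.

So the left-hand side of (2) is at least $\psi(\tau)$ for every path. For a rainbow path it is at most $\psi(\tau)+1$, because $\sum_j(1-|\tau-j|)_+\le1$. By (1), $Z(P\cup W)\le1$ whenever $W$ is rainbow.

Now suppose that $n_j(W)\ge r$. Give all edges of $P$ length $j$, and put $W_0$ at its lower bounds. The $k$th largest length is then $j$ in both $P\cup W$ and $P\cup W_0$. By (1) and (2), their costs differ by $n_j(W)$, so $Z(P\cup W)\ge r$. Also, $Z(P\cup W_0)\ge L-k(Q+1)=r$.

For a satisfiable formula, an algorithm with ratio below $r$ must therefore return a path with $W\ne W_0$ and $n_j(W)<r$ for all $j$. For an unsatisfiable formula no such path exists. Since $r$ is arbitrary, the theorem follows. □

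## 5. Some approximable cases

In this section $A$ is any family for which $\sum_{e\in X}c_e$ can be minimized over $X\in A$ in polynomial time, for arbitrary nonnegative lengths $c_e$.

Given $P\subseteq U\subseteq E$, we can then decide whether $U$ contains a feasible solution and, if so, find one with the fewest edges in $P$. It suffices to use length 1 on $P$, length 0 on $U\setminus P$, and length $m+1$ outside $U$.

**Theorem 4.** *For every fixed $k\ge1$ and every such family $A$, Problem ROB($k$) has a polynomial $(2-1/k)$-approximation algorithm. The algorithm solves $m^{O(k)}$ minisum problems.*

**Corollary.** *Unless P = NP, for every fixed $k\ge1$ the best ratio achievable in polynomial time for Problem ROB.PATH($k$) is exactly $2-1/k$.*

The main step is to show that the important part of a solution can be guessed. This part may have many edges, but there are only polynomially many candidates for it.

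**Lemma 3.** *For fixed $k$, one can construct in polynomial time a list $\mathcal B$ of $O(m^{3k-1})$ edge sets, each of size at least $k$, with the following property. Every $X\in A$ contains a set $B\in\mathcal B$ such that*

$$\sum_{i=1}^k\bigl(\theta-\ell_i(B,s)\bigr)_+\le Z(X)\qquad\text{for all }s\in S,\tag{3}$$

*where $\theta=\max\{c_e^+\mid e\in X\setminus B\}$, and $\theta=0$ if $B=X$.*

**Proof.** For each $H\subseteq E$ with $|H|=k$, put

$$\lambda=\min_{e\in H}c_e^-,\qquad E_H=\{e\in E\setminus H\mid c_e^-\le\lambda\}.$$

Discard $H$ if $H\cup E_H$ contains no feasible solution. Otherwise, list $E_H$ as $e_1,\dots,e_p$ in nonincreasing order of upper bounds. For $j\in[0:p]$, let $P_j=\{e_1,\dots,e_j\}$, and find a feasible solution $M_j\subseteq H\cup E_H$ with the fewest edges in $P_j$. Include in $\mathcal B$ every set $H\cup C$ such that $C\subseteq P_j$ and the symmetric difference of $C$ and $M_j\cap P_j$ has at most $2k-2$ edges. This gives $O(m^k\cdot m\cdot m^{2k-2})$ sets.

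Now fix $X\in A$, and let $H$ consist of $k$ edges of $X$ with the largest lower bounds. Then $X\subseteq H\cup E_H$. Put $R_j=(X\cap P_j)\setminus M_j$. Since $R_0=\emptyset$, there is a largest index $j$ with $|R_j|\le k-1$. By the choice of $M_j$,

$$|(M_j\cap P_j)\setminus X|\le|R_j|\le k-1.$$

Hence $B=H\cup(X\cap P_j)$ belongs to $\mathcal B$.

If $B=X$, then (3) is trivial. Otherwise $j<p$, and we put $R=R_{j+1}$ and $M=M_{j+1}$. We have $|R|\ge k$. The edges of $R$ have indices at most $j+1$, and those of $X\setminus B$ have indices at least $j+1$. Thus $c_e^+\ge\theta$ for all $e\in R$.

Given $s\in S$, define a scenario $s'$ by taking upper bounds on $R$, the lengths of $s$ on $B\setminus R$, and lower bounds elsewhere. Since $X$ contains both $B$ and $R$,

$$\ell_i(X,s')\ge\max\{\ell_i(B,s),\theta\},\qquad i\in[1:k].$$

The solution $M$ is disjoint from $R$. Its edges in $B$ therefore have the same lengths under $s'$ as under $s$. Its other edges lie in $E_H$ and are at their lower bounds, which are at most $\lambda$. Moreover, $\lambda\le\ell_k(B,s)$ because $H\subseteq B$. Therefore $F_{s'}(M)\le F_s(B)$, and

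$$Z(X)\ge F_{s'}(X)-F_{s'}(M)\ge\sum_{i=1}^k\bigl(\theta-\ell_i(B,s)\bigr)_+.\qquad\square$$

**Proof of Theorem 4.** For each $B\in\mathcal B$, each $\theta\in\{0\}\cup\{c_e^+\mid e\in E\}$ and each $z\in\{Z(B+e)\mid e\in E\}$, form the set

$$U=B\cup\{e\in E\mid c_e^+\le\theta,\ Z(B+e)\le z\}.$$

Find a feasible solution in $U$ if there is one. Among the solutions found, return one with the smallest value of $Z$. (Testing edges one at a time is the idea behind the bottleneck algorithm of [2]; here the test is made relative to $B$.)

Let $X^*$ be optimal. Consider the set $B$ and the number $\theta$ given by Lemma 3 for $X^*$, and take $z=\max_{e\in X^*}Z(B+e)$. Then $z\le Z^*$ and $X^*\subseteq U$. It is enough to prove that $Z(U)\le(2-1/k)Z^*$. If $U=B$, then $U=X^*$ and there is nothing to prove.

Otherwise, fix $s\in S$, let $f$ be a longest edge of $U\setminus B$ under $s$, and put $d_i=(s_f-\ell_i(B,s))_+$. Then $d_1\le\dots\le d_k$. Since $s_f\le\theta$, inequality (3) gives $d_1+\dots+d_k\le Z^*$, and so

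$$d_1+\dots+d_{k-1}\le(1-1/k)Z^*.$$

Since $\ell_i(U,s)\le\max\{\ell_i(B,s),s_f\}$, we have $F_s(U)\le F_s(B)+d_1+\dots+d_k$. Also, $F_s(B+f)=F_s(B)+d_k$. Hence

$$F_s(U)-F_s^*\le\bigl(F_s(B+f)-F_s^*\bigr)+d_1+\dots+d_{k-1}\le z+(1-1/k)Z^*\le(2-1/k)Z^*.\qquad\square$$

For spanning trees, the ratio can be brought arbitrarily close to 1.

**Theorem 5.** *For every fixed $k\ge1$ and $\varepsilon\in(0,1]$, Problem ROB.TREE($k$) has a $(1+\varepsilon)$-approximation algorithm whose running time is $m^{O(k^2/\varepsilon)}$ times a polynomial in the input size.*

Let $A$ be the set of spanning trees. For $\tau\ge0$ and $K\subseteq E$, define

$$h_\tau(K)=\min_{Y\in A}\sum_{e\in Y}\bigl(s(K)_e-\tau\bigr)_+,\qquad g_\tau(K)=c^+(K)-k\tau-h_\tau(K).$$

By (1), for $|K|=k$,

$$\varphi(K)=\max_{\tau\ge0}g_\tau(K).\tag{4}$$

The maximum is attained at the $k$th largest length of a tree that is optimal under $s(K)$.

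Call a sequence $e_1,\dots,e_k$ of distinct edges of $U$ *$\tau$-greedy for $U$* if each $e_i$ maximizes $g_\tau(\{e_1,\dots,e_{i-1},e\})$ over $e\in U\setminus\{e_1,\dots,e_{i-1}\}$. The next lemma is an instance of the known greedy property of well-layered and M$^\natural$-concave functions [6,15]. We give a direct proof.

**Lemma 4.** *If $e_1,\dots,e_k$ is $\tau$-greedy for $U$, then $g_\tau(K)\le g_\tau(\{e_1,\dots,e_k\})$ for every $K\subseteq U$ with $|K|=k$.*

**Proof.** We use the following exchange property.

**Statement 3.** *If $P\subsetneq K$ and $e\notin K$, then there is $f\in K\setminus P$ with*

$$h_\tau(K-f+e)+h_\tau(P+f)\le h_\tau(K)+h_\tau(P+e).$$

Replace each edge $x$ by two parallel copies $x^-$ and $x^+$, of weights $(c_x^--\tau)_+$ and $(c_x^+-\tau)_+$. Say that a spanning tree of this multigraph *avoids* a set $C\subseteq E$ if it contains no $x^-$ with $x\in C$. Then $h_\tau(C)$ is the minimum weight of a tree avoiding $C$.

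Take minimum-weight trees $T$ and $T'$ avoiding $K$ and $P+e$, respectively. We transform them into trees avoiding $K-f+e$ and $P+f$ without changing their total weight. The tool is symmetric exchange [5]: for each $x\in T\setminus T'$ there is $y\in T'\setminus T$ such that $T-x+y$ and $T'-y+x$ are both spanning trees.

If $e^-\in T$, exchange it with some $y\in T'\setminus T$. If $y=f^-$ for some $f\in K$, then $f\notin P$, and the new trees are as required. If not, the new trees avoid $K+e$ and $P$, respectively. When $e^-\notin T$, the original trees already have this last property.

So we may assume that $T$ avoids $K+e$ and $T'$ avoids $P$. Choose any $f\in K\setminus P$. If $f^-\notin T'$, we are done. Otherwise, exchange $f^-$ with some $y\in T\setminus T'$. The tree $T-y+f^-$ avoids $K-f+e$. The tree $T'-f^-+y$ avoids $P+f$, because $y$ comes from a tree avoiding $K$. This proves Statement 3.

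Now let $K\ne\{e_1,\dots,e_k\}$ be as in the lemma, let $e_i$ be the first member of the sequence outside $K$, and put $P=\{e_1,\dots,e_{i-1}\}$. Statement 3 gives $f\in K\setminus P$ with

$$g_\tau(K-f+e_i)-g_\tau(K)\ge g_\tau(P+e_i)-g_\tau(P+f)\ge0.$$

At most $k$ such steps turn $K$ into $\{e_1,\dots,e_k\}$ without decreasing $g_\tau$. □

**Proof of Theorem 5.** Let $X^*$ be optimal, and let $B$ and $\theta$ be given by Lemma 3. We describe a set $U\supseteq X^*$ with $Z(U)\le(1+\varepsilon)Z^*$ that is determined by $B$ and a sequence of $O(k^2/\varepsilon)$ edges. The algorithm tries all possibilities, takes a spanning tree in each resulting set that contains one, and returns the best.

If $|X^*\setminus B|\le k$, take $U=X^*$. Otherwise, let $J$ consist of $k$ edges of $X^*\setminus B$ with the largest upper bounds. Then $\theta=\max_{f\in J}c_f^+$, and $X^*$ is contained in

$$U_0=B\cup J\cup\Bigl\{e\in E\ \Big|\ c_e^+\le\min_{f\in J}c_f^+\Bigr\}.$$

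Let $T_0$ be a minimum spanning tree under $s^0=s(\emptyset)$, and put $\tau_0=\ell_k(T_0,s^0)$. A minimum spanning tree minimizes the $i$th largest length for all $i$ simultaneously [7]. This has two consequences.

First, the $k$th largest length of any tree in any scenario is at least $\tau_0$. So the maximum in (4) is attained at some $\tau\ge\tau_0$.

Second,

$$Z^*\ge F_{s^0}(X^*)-F_{s^0}(T_0)\ge\ell_k(X^*,s^0)-\tau_0\ge\ell_k(B,s^0)-\tau_0.$$

Inequality (3) gives $\theta-\ell_k(B,s^0)\le Z^*$. Hence $\theta-\tau_0\le2Z^*$.

Put $q=\lceil2k/\varepsilon\rceil$ and $\delta=(\theta-\tau_0)_+/q$, so that $k\delta\le\varepsilon Z^*$. For each $j\in[1:q]$, put $\tau_j=\tau_0+j\delta$ and take a $\tau_j$-greedy sequence $e_1,\dots,e_k$ for $X^*$. Let $K_j$ be the set of its members. Let $U_j$ consist of all $e\in E$ such that, for every $i\in[1:k]$, either $e\in\{e_1,\dots,e_{i-1}\}$ or

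$$g_{\tau_j}(\{e_1,\dots,e_{i-1},e\})\le g_{\tau_j}(\{e_1,\dots,e_i\}).$$

Define $U=U_0\cap U_1\cap\dots\cap U_q$. This set is determined by $B$, $J$ and the $q$ sequences. It contains $X^*$, and the $j$th sequence is $\tau_j$-greedy for $U$ as well.

Let $K\subseteq U$, $|K|=k$, and choose $\tau\ge\tau_0$ with $\varphi(K)=g_\tau(K)$.

Suppose that $\tau<\theta$. Then $\tau\le\tau_j\le\tau+\delta$ for some $j\in[1:q]$. Since $h_\tau(K)$ is nonincreasing in $\tau$, Lemma 4, equation (4) and Lemma 1 give

$$\varphi(K)\le g_{\tau_j}(K)+k\delta\le g_{\tau_j}(K_j)+\varepsilon Z^*\le\varphi(K_j)+\varepsilon Z^*\le(1+\varepsilon)Z^*.$$

Suppose that $\tau\ge\theta$. Replace $K\setminus B$ by the $|K\setminus B|$ edges of $J$ with the largest upper bounds, obtaining a $k$-element set $K'\subseteq X^*$. By the definition of $U_0$, we have $c^+(K')\ge c^+(K)$. All edges removed or inserted have upper bounds at most $\theta\le\tau$, so $h_\tau(K')=h_\tau(K)$. Hence

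$$\varphi(K)\le g_\tau(K')\le\varphi(K')\le Z^*.$$

By Lemma 1, $Z(U)\le(1+\varepsilon)Z^*$. □

**Remark.** If $k$ is fixed and all interval bounds are at most a constant $C$, then worst-case regrets are integers not exceeding $kC$. Theorem 5 with $\varepsilon=1/(kC+1)$ then solves Problem ROB.TREE($k$) exactly in polynomial time. By Theorem 2, the path problem is NP-hard already for $k=2$ and $C=8$.

**Remark.** Two cases are not settled here. The directed networks in Theorem 2 may contain cycles, so a ratio below $2-1/k$ may be possible for fixed $k$ in acyclic networks. We also do not know whether Problem ROB.TREE($k$) admits a constant ratio when $k$ is part of the input.
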